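# A BRUNN–MINKOWSKI THEOREM FOR M-CONVEX FUNCTIONS AND A DIMENSION-FREE FORM OF CROUZEIX'S CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\subset\mathbb R^n$, $n\ge2$, be an origin-symmetric convex body of volume $|M|$ and volume radius $v(M)$. Suppose that $f-x^*$ is quasiconvex for every $x^*\in M$. If the level sets of $f$ are bounded, we prove that their volume radius $\rho$ satisfies $\rho''\le 1/(v(M)^2\rho)$ in the sense of distributions on the interior of $\{\rho>0\}$. The constant is sharp when $M$ is an ellipsoid. If $p=e^{-f}$ is a bounded probability density, we prove that its total variation distance to the log-concave densities is at most $C(\|p\|_\infty/|M|)^{2/n}$, where $C$ is an absolute constant. This order is optimal in each fixed dimension, and optimal up to a logarithmic factor uniformly in the dimension.

**MSC 2020.** 52A41, 52A40, 26B25, 60E15.

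**Keywords.** $M$-convexity, quasiconvex function, Brunn–Minkowski inequality, log-concave density, caps of convex bodies.

## 1. INTRODUCTION

By a criterion of Crouzeix [8], a function is convex exactly when all its linear perturbations are quasiconvex. Apetrii [1], [2] kept only the perturbations from a given set $M$ and studied which properties of convex functions survive. We take up this question for two properties involving volume: Brunn's concavity principle for the level sets of $f$, and the log-concavity of $e^{-f}$. Both turn out to hold with an error controlled by the volume of $M$, with constants independent of the dimension.

Throughout, $n\ge2$ and $\mathbb R^n$ is identified with its dual. We write $\|\cdot\|$ for the Euclidean norm, $|K|$ for volume, and $\omega_n$ for the volume of the unit ball. The *volume radius* of $K$ is
$$v(K)=(|K|/\omega_n)^{1/n}.$$
A *convex body* is a compact convex set with interior points. Its support function is $h_K$ and its polar is $K^\circ$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

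A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if its level sets $L(f,t)=\{f\le t\}$ are convex. It is *$M$-convex*, written $f\in\mathcal C(M)$, if $f-\langle x^*,\cdot\rangle$ is quasiconvex for all $x^*\in M$. No semicontinuity is assumed. The class $\mathcal C(M)$ contains the convex functions and is closed under maxima. **Unless stated otherwise, $M$ is an origin-symmetric convex body.**

When $M$ is a ball, one obtains the stable, or robust, quasiconvexity of Phu and An [17]. It was developed further by Barron, Goebel and Jensen [4] and characterized through subdifferentials in [7]. Extreme points and continuity are treated in [2]. Khanh and Lassonde [10] showed that, under a mild boundary condition, a whole line of perturbations forces convexity. A bounded set never does (see Example 8). We know of no earlier volume inequality for these classes, even when $M$ is a ball.

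Our first result (Theorem 7) concerns $f\in\mathcal C(M)$ with bounded level sets. The function $\rho(t)=v(L(f,t))$ satisfies
$$\rho''\le \frac{v(M^\circ)^2}{\rho}\le\frac1{v(M)^2\rho}\tag{1}$$
in the sense of distributions on the interior of $\{\rho>0\}$. For convex $f$ one may let $M$ exhaust $\mathbb R^n$, and (1) becomes Brunn's theorem.

For the second result, let $d(p)$ be the infimum of $\frac12\int|p-q|$ over all log-concave probability densities $q$. If $p=e^{-f}$ is a bounded probability density and $f\in\mathcal C(M)$, then (Theorem 11)
$$d(p)\le C\left(\frac{\|p\|_\infty}{|M|}\right)^{2/n}.\tag{2}$$
The hypothesis says that the tilts $p(x)e^{\langle x^*,x\rangle}$, $x^*\in M$, are quasiconcave. Theorem 13 gives a nearly matching lower bound. In particular, for densities bounded by $1$, the tilts with $\|x^*\|\le R_n$ force $d(p)\to0$ as $n\to\infty$ if and only if $R_n/\sqrt n\to\infty$.

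The starting point is that an $M$-convex function satisfies the convexity inequality on every chord which is not too steep [2, Theorem 3]. Its level sets therefore contain certain restricted Minkowski sums. Such sums were studied by Szarek and Voiculescu [21], but we need an estimate that tends to the Brunn–Minkowski inequality as the restriction disappears. We obtain it by removing all small caps from a convex body and bounding the lost volume.

Several ideas come from elsewhere. The removal of caps is a variant of the slice derivation from the theory of dentability [12]. The planar Lemma 3 is in the spirit of Holditch's theorem [9]. Lemma 4 uses Macbeath regions [13], the universal barrier [15], and a change of variables by the gradient of a logarithmic Laplace transform, as in [11]. A related use of polarity for caps appears in [3]. The passage to the limit in Theorem 5 follows the scheme of Schütt and Werner [20] for floating bodies.

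We shall use the following classical facts (see [6], [19]). Here $du$ is the uniform probability measure on $S^{n-1}$. We denote by $\omega_{n-1}s_K(u)$ and $\omega_{n-1}\pi_K(u)$ the $(n-1)$-dimensional volumes of $K\cap u^\perp$ and of the projection of $K$ onto $u^\perp$.

**Proposition 1.** *Let $K\subset\mathbb R^n$ be a convex body.*

(i) *(Brunn–Minkowski) $v(A+B)\ge v(A)+v(B)$ for nonempty compact convex sets $A,B$.*

(ii) *(Blaschke–Santaló; Grünbaum) If $K$ has centroid $0$, then $\int h_K^{-n}du=v(K^\circ)^n\le v(K)^{-n}$, and $|K\cap H|\ge|K|/e$ for every closed half-space $H\ni0$.*

(iii) *(Rogers–Shephard) $|K-K|\le4^n|K|$.*

(iv) *The covariance matrix of the uniform distribution on $K$ satisfies $\det\big((n+2)\operatorname{Cov}K\big)\ge v(K)^{2n}$.*

(v) *(Busemann; Petty) If $K=-K$, then $\int s_K^n\,du\le v(K)^{n(n-1)}$ and $\int\pi_K^{-n}du\le v(K)^{-n(n-1)}$.*

(vi) *(Alexandrov) $\partial K$ is twice differentiable at $\mathcal H^{n-1}$-almost every point. Its outer normal $\nu$ and Gauss curvature $\kappa$ satisfy $\int_{\partial K}G(\nu)\kappa\,d\mathcal H^{n-1}\le n\omega_n\int G\,du$ for every Borel function $G\ge0$.*

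## 2. THE SMALL CAPS OF A CONVEX BODY

This section contains the geometric estimate behind (1) and (2).

**Definition 2.** *For a convex body $K$ and $r\ge0$, put*
$$K^{[r]}=\bigcap_{z\in\mathbb R^n}\overline{\operatorname{conv}}\,\big(K\setminus(z+rM^\circ)\big).$$

This is a compact convex subset of $K$, possibly empty, and $K^{[0]}=K$. Let $x\in K\setminus K^{[r]}$. By separation, there are a point $z$ and a closed half-space $H$ such that
$$x\in\partial H,\qquad K\cap H\subset z+rM^\circ.\tag{3}$$
If $x\pm w\in K$, then one of these two points lies in $K\cap H$, as does $x$. Hence
$$(K-x)\cap(x-K)\subset2rM^\circ.\tag{4}$$

The plane needs a separate argument.

**Lemma 3.** *Let $A,B\subset\mathbb R^2$ be convex bodies, and let $U,W$ be Borel sets with $|W|<4|B|\le4|A|$. Suppose that for all $a\in A$ and $b\in B$ we have $a+b\in U$ or $a-b\in W$. Then*
$$|U|+|W|\ge\big(|A|^{1/2}+|B|^{1/2}\big)^2.$$

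*Proof.* Parametrize $\partial A$ and $\partial B$ by arc length. The maps $(a,b)\mapsto a\pm b$ on $\partial A\times\partial B$ have the same Jacobian $J=|\det(a',b')|$. If $\nu$ is the normal at $a$, then $\int_{\partial B}J=2h_B(\nu)+2h_B(-\nu)$. The mixed area formula gives
$$\tfrac12\iint J=|A+B|+|A-B|-2|A|-2|B|.$$
The sets $\{a+b\notin U\}$ and $\{a-b\notin W\}$ are disjoint. By the area formula,
$$\iint J\ge\int_{\mathbb R^2\setminus U}N_++\int_{\mathbb R^2\setminus W}N_-,\qquad N_\pm(z)=\#\big(\partial A\cap(z\mp\partial B)\big).$$

If the interiors of two planar convex bodies meet and neither body contains the other, their boundaries have at least two common points. Since $|B|\le|A|$, it follows that $N_\pm(z)\ge2$ for $z\in\operatorname{int}(A\pm B)$, unless $z\mp B\subset A$.

For $z\notin U$, the inclusion $z-B\subset A$ would give $z-2B\subset W$, which is impossible. The set $\{z:z+B\subset A\}$ has area at most $(|A|^{1/2}-|B|^{1/2})^2$, by Proposition 1(i). Therefore
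$$\tfrac12\iint J\ge|A+B|-|U|+|A-B|-|W|-\big(|A|^{1/2}-|B|^{1/2}\big)^2.$$
Comparison with the value of $\frac12\iint J$ proves the lemma. □

Now let $n\ge3$ and $r>0$. Suppose that $K$ has centroid $0$ and that
$$\eta:=\frac r{v(M)v(K)}\le\frac12.$$
By Proposition 1(ii), $|rM^\circ|\le\eta^n|K|<|K|/e$, so (3) shows that $0\in K^{[r]}$. For $x\in\partial K$, define $\varepsilon_r(x)\in[0,1]$ by
$$K^{[r]}\cap[0,x]=[0,(1-\varepsilon_r(x))x].$$
Consider the probability measure $d\mu=h_K(\nu)\,d\mathcal H^{n-1}/(n|K|)$ on $\partial K$. Integration along rays and Jensen's inequality give
$$\frac{v(K^{[r]})}{v(K)}=\Big(\int(1-\varepsilon_r)^nd\mu\Big)^{1/n}\ge1-\int\varepsilon_r\,d\mu.\tag{5}$$

**Lemma 4.** *Under these assumptions, $\mu\{\varepsilon_r>\lambda\}\le(C\eta^2/\lambda)^{n-1}$ for every $\lambda>0$.*

*Proof.* We may assume that $\lambda<1$. For $x\in\operatorname{int}K$, let $P_x=(K-x)^\circ$ and let $b(x)$ be the centroid of $P_x$. Put
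$$\Phi(x)=\log\int_{\mathbb R^n}e^{\langle x,\xi\rangle-h_K(\xi)}d\xi.$$
The integrand equals $\int_0^\infty e^{-t}\mathbf 1_{tP_x}(\xi)\,dt$. Computing its first two moments, we find
$$\nabla\Phi=(n+1)b,\qquad\nabla^2\Phi=(n+1)\big[(n+2)\operatorname{Cov}P_x+b\otimes b\big].$$
Thus $\Phi$ is strictly convex, $b$ is smooth and injective, and Proposition 1(iv) gives
$$\det Db(x)\ge(|P_x|/\omega_n)^2.$$

Let $R=(1-\lambda/2)K\setminus K^{[r]}$ and $x\in R$. Taking polars in (4), we get
$$\tfrac1{2r}M\subset\operatorname{conv}(P_x\cup-P_x)\subset P_x-P_x.$$
The body $P_x-P_x$ also contains $\pm b(x)$. If $b(x)\ne0$, its Steiner symmetral with respect to $b(x)^\perp$ therefore contains the double cone with vertices $\pm b(x)$ over the projection of $M/(2r)$. Extend $\pi_M$ to $\mathbb R^n$ by homogeneity of degree one. Proposition 1(iii) now yields
$$4^n|P_x|\ge\tfrac2n(2r)^{1-n}\omega_{n-1}\,\pi_M(b(x)).$$
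Since $\omega_n\le2\omega_{n-1}$, we conclude that $\det Db\ge c^nr^{2-2n}\pi_M(b)^2$ on $R$.

Moreover, $K-x\supset(\lambda/2)K$ for $x\in R$, so $b(R)\subset(2/\lambda)K^\circ$. Changing variables,
$$|R|\le C^nr^{2n-2}\int_{(2/\lambda)K^\circ}\frac{d\xi}{\pi_M(\xi)^2}
=C^nr^{2n-2}\frac{n\omega_n}{n-2}\Big(\frac2\lambda\Big)^{n-2}\int\pi_M^{-2}h_K^{2-n}du.$$
By Hölder's inequality and Proposition 1(ii), (v), the last integral is at most $v(M)^{2-2n}v(K)^{2-n}$. Hence
$$|R|\le C^n\lambda^{2-n}\eta^{2n-2}|K|.$$

On the other hand, integration along rays gives
$$|R|/|K|\ge\big[(1-\lambda/2)^n-(1-\lambda)^n\big]\,\mu\{\varepsilon_r>\lambda\}\ge2^{-n}\lambda\,\mu\{\varepsilon_r>\lambda\}.$$
The lemma follows, because $C^n\le(C^2)^{n-1}$ for $C\ge1$. □

**Theorem 5.** *There is an absolute constant $C_0$ such that, for all $n\ge2$, all convex bodies $K\subset\mathbb R^n$ and all $r\ge0$,*
$$v(K^{[r]})\ge v(K)-\frac{C_0r^2}{v(M)^2v(K)}.\tag{6}$$
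*If $n\ge3$, then also*
$$\limsup_{r\to0}\frac{v(K)-v(K^{[r]})}{r^2}\le\frac{v(M^\circ)^2}{2v(K)}.\tag{7}$$

*Proof.* Let $n=2$. By (4), any $a,b\in K$ satisfy $a+b\in2K^{[r]}$ or $a-b\in4rM^\circ$. If $4r^2|M^\circ|<|K|$, Lemma 3 gives $|K^{[r]}|\ge|K|-4r^2|M^\circ|$, and otherwise this inequality is trivial. Thus
$$v(K^{[r]})v(K)\ge v(K^{[r]})^2\ge v(K)^2-4r^2/v(M)^2,$$
which proves (6).

Let $n\ge3$, and place the centroid of $K$ at $0$. If $\eta>1/2$, then (6) is trivial for $C_0\ge4$. Otherwise Lemma 4 implies
$$\mu\{\varepsilon_r>\lambda\}\le\min\{1,(C\eta^2/\lambda)^2\}.$$
Hence $\int\varepsilon_r\,d\mu\le2C\eta^2$, and (6) follows from (5). The same bound shows that the functions $\varepsilon_r/r^2$, for small $r$, are uniformly integrable.

To prove (7), fix a point $x\in\partial K$ of twice differentiability, with normal $\nu$, and put $h=h_K(\nu)$. Take orthonormal coordinates $(y',y_n)$ centered at $x$, with last axis directed along $-\nu$. Near $x$ the body is given by $y_n\ge\frac12Q(y')+o(\|y'\|^2)$, where $Q\ge0$ is a quadratic form with $\det Q=\kappa(x)$.

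Suppose that $\varepsilon_r(x)>\gamma r^2$ for some $\gamma>0$ along a sequence $r\to0$. The point $(1-\gamma r^2)x$ lies outside $K^{[r]}$ and has coordinates $(O(r^2),\gamma hr^2)$. Let $H_r$ be the half-space which (3) associates with it. Apply the map $(y',y_n)\mapsto(y'/r,y_n/r^2)$. Along a subsequence, the images of $H_r$ converge to a half-space $H$ with $(0,\gamma h)\in\partial H$.

Every point of
$$G=\{y_n>Q(y')/2\}\cap\operatorname{int}H$$
eventually belongs to the image of $K\cap H_r$. For $y,z\in G$, (3) therefore gives $(y'-z',r(y_n-z_n))\in2M^\circ$ for small $r$ in the subsequence. So the projection $G'$ of $G$ onto $\nu^\perp$ satisfies
$$G'-G'\subset2(M^\circ\cap\nu^\perp).$$

In particular, $G'$ is bounded. This forces $H=\{y_n\le\gamma h+\langle\ell,y'\rangle\}$ for some $\ell$, since otherwise $G'$ would contain an open half-space of $\nu^\perp$. Then
$$G'=\{y':Q(y')/2-\langle\ell,y'\rangle<\gamma h\},$$
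and boundedness forces $Q$ to be positive definite. Completing the square, we see that $G'$ contains a translate of the ellipsoid $\{Q<2\gamma h\}$. This ellipsoid is thus contained in $M^\circ\cap\nu^\perp$. Comparing volumes gives $(2\gamma h)^{n-1}\le\kappa\,s_{M^\circ}(\nu)^2$.

We have proved that, $\mu$-almost everywhere,
$$\limsup_{r\to0}\frac{\varepsilon_r}{r^2}\le\Gamma:=\frac{\big(\kappa\,s_{M^\circ}(\nu)^2\big)^{1/(n-1)}}{2h_K(\nu)}.$$
By Proposition 1(vi), Hölder's inequality and Proposition 1(ii), (v),
$$\int(2\Gamma)^{n-1}d\mu\le v(K)^{-n}\int s_{M^\circ}^2h_K^{2-n}du\le\Big(\frac{v(M^\circ)}{v(K)}\Big)^{2n-2}.$$
Hence $\int\Gamma\,d\mu\le v(M^\circ)^2/(2v(K)^2)$. Uniform integrability gives $\limsup_{r\to0}\int r^{-2}\varepsilon_r\,d\mu\le\int\Gamma\,d\mu$, and (7) follows from (5). □

## 3. THE LEVEL SETS OF M-CONVEX FUNCTIONS

In this section $f\in\mathcal C(M)$ has bounded level sets. We put
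$$K_t=\overline{L(f,t)},\qquad\rho(t)=v(K_t)=v(L(f,t)),\qquad I=\{t:\rho(t)>0\}.$$
The function $\rho$ is nondecreasing and right-continuous.

**Lemma 6.** *Let $s,t\in I$ and $\lambda\in[0,1]$.*

(i) *If $y\in K_s$, $z\in K_t$ and $y-z\notin|t-s|M^\circ$, then $(1-\lambda)y+\lambda z\in K_{(1-\lambda)s+\lambda t}$.*

(ii) *If $r\ge|t-s|$, then $(1-\lambda)K_s^{[r]}+\lambda K_t\subset K_{(1-\lambda)s+\lambda t}$.*

*Proof.* (i) The assumption reads $h_M(z-y)>|t-s|$. This is an open condition, so we may suppose that $f(y)\le s$ and $f(z)\le t$. Since $M$ is convex and symmetric, some $x^*\in M$ satisfies $\langle x^*,z-y\rangle=t-s$. The quasiconvex function $f-\langle x^*,\cdot-y\rangle$ is at most $s$ at $y$ and at $z$, hence on $[y,z]$. This is the assertion.

(ii) Fix $z\in K_t$. The points $y$ with $(1-\lambda)y+\lambda z\in K_{(1-\lambda)s+\lambda t}$ form a closed convex set. By (i) it contains $K_s\setminus(z+rM^\circ)$, so it contains $K_s^{[r]}$. □

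We can now extend Brunn's theorem.

**Theorem 7.** *Let $M\subset\mathbb R^n$, $n\ge2$, be an origin-symmetric convex body, and let $f\in\mathcal C(M)$ have bounded level sets. For $s<t$ in $I$ and $\lambda\in[0,1]$,*
$$\rho((1-\lambda)s+\lambda t)\ge(1-\lambda)\rho(s)+\lambda\rho(t)-\lambda\frac{C_0(t-s)^2}{v(M)^2\rho(t)}.\tag{8}$$
*Moreover, $\rho$ is locally semiconcave on $\operatorname{int}I$ and satisfies there, in the sense of distributions,*
$$\rho''\le\frac{v(M^\circ)^2}{\rho}\le\frac1{v(M)^2\rho}.$$

*Proof.* If $K_t^{[t-s]}\neq\emptyset$, then Lemma 6(ii), with the two levels exchanged, and Proposition 1(i) give
$$\rho((1-\lambda)s+\lambda t)\ge(1-\lambda)\rho(s)+\lambda v(K_t^{[t-s]}).$$
If that set is empty, the same inequality holds because $\rho$ is nondecreasing. Now (8) follows from (6).

By (8) with $\lambda=1/2$, on each compact subinterval of $\operatorname{int}I$ the function $\rho(t)-\Lambda t^2$ is midpoint concave for some $\Lambda$. It is bounded, hence concave. Thus $\rho''$ is a measure with nonpositive singular part. It remains to prove $\rho\rho''\le v(M^\circ)^2$ at each point $t$ where $\rho$ has a second-order expansion.

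For $n=2$ and small $r>0$, Lemma 6(i) allows us to apply Lemma 3 with $A=K_{t+r}$, $B=K_{t-r}$, $U=2K_t$ and $W=2rM^\circ$. We obtain
$$(\rho(t+r)+\rho(t-r))^2\le4\rho(t)^2+4r^2v(M^\circ)^2,$$
and comparison of the terms of order $r^2$ gives the claim.

For $n\ge3$, $0<\lambda<1$ and small $r>0$, Lemma 6(ii) gives
$$(1-\lambda)v(K_t^{[r]})+\lambda\rho(t+r)\le\rho(t+\lambda r).$$
Expanding in $r$, we get
$$\tfrac12\lambda(1-\lambda)\rho''(t)r^2\le(1-\lambda)\big(\rho(t)-v(K_t^{[r]})\big)+o(r^2).$$
By (7), $\lambda\rho''(t)\le v(M^\circ)^2/\rho(t)$. Let $\lambda\to1$. The last inequality of the theorem is Proposition 1(ii). □

**Example 8.** Let $M$ be an ellipsoid and $b>0$. The nonconvex function
$$f(x)=\sqrt{(h_M(x)^2-b)_+}$$
is $M$-convex. Indeed, if $\ell$ is an affine function with gradient in $M$, then
$$\{f\le\ell\}=\{\ell\ge0\}\cap\{h_M^2-\ell^2\le b\},$$
and $h_M^2-\ell^2$ is a convex quadratic function. For $t>0$ we have $\rho(t)=v(M^\circ)\sqrt{b+t^2}$, so
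$$\rho\rho''=v(M^\circ)^2\frac b{b+t^2}.$$
Since $v(M^\circ)=1/v(M)$, letting $t\to0$ shows that the constants in (1) are optimal in every dimension $n\ge2$. □

**Remark 9.** The assumption $n\ge2$ is necessary. On $\mathbb R$, the function $|x|+\mathbf 1_{\{|x|>1\}}$ is $[-1,1]$-convex, but $\rho''$ has a positive atom at $t=2$. □

Lemma 6 also yields a single convex function whose level sets fill most of $K_t$ for all $t$ near a prescribed level in $I$.

**Theorem 10.** *Suppose in addition that $I$ is bounded below, and let $t_0\in I$. There is a convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that $g\ge f$ almost everywhere and*
$$|L(g,t)|\ge\Big(1-\frac{4C_0n(t-t_0)^2}{v(M)^2\rho(t)^2}\Big)|K_t|,\qquad t\in I.\tag{9}$$

*Proof.* Let $F$ be the convex hull of $\bigcup_{t\in I}K_t^{[2|t-t_0|]}\times\{t\}$. We claim that $(x,t)\in F$ implies $x\in K_t$.

Write $(x,t)=\sum\lambda_i(y_i,s_i)$ as a convex combination of points of the union. The probability vectors $(\lambda_i)$ with $\sum\lambda_is_i=t$ form a polytope whose vertices have at most two nonzero coordinates. As $K_t$ is convex, it suffices to treat a combination of two points. Number them so that $|s_1-t_0|\ge|s_2-t_0|$. Then $|s_1-s_2|\le2|s_1-t_0|$, and Lemma 6(ii) proves the claim.

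Put $g(x)=\inf\{t:(x,t)\in F\}$. This function is convex and bounded below. If $g(x)<t<f(x)$, then $x\in K_t\setminus L(f,t)$, which is a null set. Taking $t$ rational shows that $g\ge f$ almost everywhere.

Finally, $L(g,t)\supset K_t^{[2|t-t_0|]}$. So (9) follows from (6) and the inequality $1-a^n\le n(1-a)$ for $a\in[0,1]$. □

## 4. APPROXIMATION BY LOG-CONCAVE DENSITIES

We now integrate (9) against $e^{-t}$. To get a constant independent of $n$, we must show that the relevant levels lie within distance of order $\sqrt n$ from a suitable $t_0$. This will follow from (8).

**Theorem 11.** *Let $M\subset\mathbb R^n$, $n\ge2$, be an origin-symmetric convex body. Let $p=e^{-f}$ be a bounded probability density with $f\in\mathcal C(M)$. There is a log-concave function $q\ge0$ such that $q\le p$ almost everywhere and*
$$\int q\ge1-C\Big(\frac{\|p\|_\infty}{|M|}\Big)^{2/n},$$
*where $C$ is an absolute constant. In particular, (2) holds.*

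*Proof.* Replacing $p(x)$ by $\lambda^np(\lambda x)$ and $M$ by $\lambda M$, we may assume that the essential supremum $\|p\|_\infty$ equals $1$. The level sets of $f$ are convex, have finite volume, and have interior points for large $t$. Hence they are bounded. In the notation of Section 3, $\inf I=0$. Put
$$\rho_*=\omega_n^{-1/n},\qquad\beta=\frac{\sqrt{C_0}}{v(M)},\qquad\delta=\frac{n\beta}{\rho_*}.$$
Since $n\omega_n^{2/n}\le2\pi e$, we have $\delta\le C|M|^{-1/n}$. It suffices to obtain $\int q\ge1-2^{15}\delta^2$. We may assume that $\delta\le1/36$, for otherwise $q=0$ will do.

By Fubini's theorem,
$$\psi(t)=|K_t|e^{-t}=(\rho(t)/\rho_*)^ne^{-t}$$
is a probability density on $I$.

*Step 1: the choice of $t_0$.* For $t>n$, apply (8) with $(1-\lambda)s+\lambda t=n$ and let $s\to0$. This gives
$$\rho(t)-\frac{\beta^2t^2}{\rho(t)}\le\frac tn\rho(n),$$
whence $\rho(t)\le t\rho(n)/n+\beta t$. Thus, for all $t\in I$,
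$$\rho(t)\le\max\{1,t/n\}\,(\rho(n)+\delta\rho_*).$$
Integrating $\psi$, we get $1\le(1+n!/n^n)(\rho(n)/\rho_*+\delta)^n$. Since $n!/n^n\le1/2$, it follows that $\rho(n)\ge\frac34\rho_*$.

The function $\psi$ is upper semicontinuous on $[0,\infty)$ and tends to $0$ at infinity. Let $t_0\in I$ be a maximum point and put $\rho_0=\rho(t_0)$. From $\psi(t_0)\ge\psi(n)$ we obtain
$$\rho_0\ge\tfrac14\rho_*e^{t_0/n},\qquad\delta_0:=\frac{n\beta}{\rho_0}\le\tfrac19e^{-t_0/n}.\tag{10}$$

*Step 2: concentration near $t_0$.* For $t\in I$, put
$$\tau=\frac{t-t_0}n,\quad\bar t=\frac{t+t_0}2,\quad w=\frac{\rho(t)}{\rho_0},\quad\bar w=\frac{\rho(\bar t)}{\rho_0},\quad\theta=\frac{e^{\tau/2}\bar w}w.$$
Then $\tau\ge-t_0/n$ and $\psi(t)=\theta^{-n}\psi(\bar t)$. The choice of $t_0$ gives $w\le e^\tau$, and (8) gives
$$2\bar w\ge w+1-\frac{\delta_0^2\tau^2}{\max\{w,1\}}.\tag{11}$$
We claim that
$$\bar w\ge\tfrac14,\qquad\theta\ge1+\tau^2/16.\tag{12}$$

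If $\tau\ge0$, then $\bar w\ge1$. If $\tau<0$, then $\delta_0|\tau|\le\frac19|\tau|e^{-|\tau|}\le\frac19$ by (10), and (11) gives $\bar w\ge\frac14$.

For the bound on $\theta$, suppose first that $\delta_0|\tau|\le1$. Then (11) and $w\le e^\tau$ give $2\bar w/w\ge1+(1-\delta_0^2\tau^2)e^{-\tau}$. Since $\delta_0^2e^{-\tau/2}\le1/81$ by (10),
$$\theta\ge\cosh(\tau/2)-\tfrac12\delta_0^2\tau^2e^{-\tau/2}\ge1+\tau^2/16.$$
Suppose next that $\delta_0|\tau|>1$. Then $\tau>0$ and $w,\bar w\ge1$. By (11),
$$w\le2\bar w+\delta_0\tau\le3\delta_0\tau\bar w\le\tau\bar w/3.$$
Hence $\theta\ge3e^{\tau/2}/\tau\ge\frac32+\tau^2/16$. This proves (12).

By (10) and (12),
$$\frac1{\rho(t)^2}=\frac{\theta^2e^{-\tau}}{\rho_0^2\bar w^2}\le\frac{256\,\theta^2e^{-\tau-2t_0/n}}{\rho_*^2}\le\frac{256\,\theta^2e^{-|\tau|}}{\rho_*^2}.$$
We also have
$$e^{-|\tau|}\le(1+\tau^2/16)^{-2},\qquad(t-t_0)^2(1+\tau^2/16)^{-n}\le16n,\qquad\int_I\psi(\bar t)\,dt\le2.$$
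Using $\psi(t)=\theta^{-n}\psi(\bar t)$, (12) and $n\ge2$, we conclude that
$$\int_I(t-t_0)^2\psi(t)\,dt\le32n,\qquad\int_I\frac{(t-t_0)^2}{\rho(t)^2}\psi(t)\,dt\le\frac{2^{13}n}{\rho_*^2}.\tag{13}$$

*Step 3: the minorant.* Let $g$ be given by Theorem 10, and put $q=e^{-g}$. Then $q\le p$ almost everywhere. By (9) and (13),
$$\int q\ge\int_I|L(g,t)|e^{-t}dt\ge1-4n\beta^2\cdot\frac{2^{13}n}{\rho_*^2}=1-2^{15}\delta^2.$$
If $\int q>0$, the log-concave density $\tilde q=q/\int q$ satisfies $\min\{p,\tilde q\}\ge q$ almost everywhere. Hence $d(p)\le1-\int q$. This last inequality is trivial if $\int q=0$. □

As consequences, we get an approximate form of Prékopa's theorem [18] and an extension of the bound of Bobkov and Madiman [5] on the variance of the information content.

**Corollary 12.** *Let $X$ have a density $p=e^{-f}$ as in Theorem 11.*

(i) *The law of every linear image of $X$ is within total variation distance $C(\|p\|_\infty/|M|)^{2/n}$ of a log-concave law.*

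(ii) *If $|M|\ge C^n\|p\|_\infty$ for a sufficiently large absolute constant $C$, then $\operatorname{Var}f(X)\le32n$.*

*Proof.* Linear maps preserve log-concavity [18] and do not increase total variation distance, which gives (i). In (ii), the hypothesis ensures $\delta\le1/36$. The function $\psi$ is the density of $f(X)+Y$, where $Y$ is an independent standard exponential variable. So (13) applies. □

We turn to the optimality of (2).

**Theorem 13.** *For every $n\ge2$ and $A\ge3$, there are an origin-symmetric ellipsoid $M$ and a bounded probability density $p$ with $-\log p\in\mathcal C(M)$ such that*
$$\Big(\frac{|M|}{\|p\|_\infty}\Big)^{1/n}\ge A,\qquad d(p)\ge\frac c{A^2\min\{n,\log A\}}.$$

*Proof.* Let $n=k+m$ with $0\le k\le n/2$, and let $0<r\le1/n$. For $(x,y)\in\mathbb R^k\times\mathbb R^m$, write $a=\|x\|$ and $b=\|y\|$. Let $M$ be the ellipsoid with $h_M^2=a^2/4+b^2/r^2$, so that $|M|=\omega_n2^{-k}r^{-m}$. Define
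$$f=\max\Big\{a,\ \tfrac{3k}4+\sqrt{\big(h_M^2-r^{-2}-\tfrac{3k^2}{16}\big)_+}\Big\}\quad\text{if }b^2\le1+\tfrac1n,$$
and $f=+\infty$ otherwise. By Example 8, $f\in\mathcal C(M)$. Its epigraph is
$$E=\{t\ge a,\ t\ge\tfrac{3k}4,\ b^2\le1+\tfrac1n,\ Q\le0\},$$
where
$$Q=\frac{b^2-1}{r^2}+\frac{a^2}4-\Big(t-\frac{3k}4\Big)^2-\frac{3k^2}{16}.$$
Put $Z=\int e^{-f}$, $p=e^{-f}/Z$ and $Z_0=k!\,\omega_k\omega_m$, with $\omega_0=1$. Since $f\ge a$, we have $Z\le2Z_0$ and $\|p\|_\infty\le1/Z$. We shall prove that
$$Z\ge cZ_0,\qquad d(p)\ge c\,n(k+1)r^2.\tag{14}$$

For a log-concave density $q$, the set $F=\{(x,y,t):e^{-t}\le Zq(x,y)\}$ is convex, and
$$Z\int|p-q|=\int_{E\triangle F}e^{-t}.\tag{15}$$

*The case $k\ge1$.* Use polar coordinates in $x$ and in $y$. For fixed directions, the section of $F$ is convex in the variables $P=(a,b,t)$, and the weight in (15) is $W=a^{k-1}b^{m-1}e^{-t}$. Consider
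$$a=k+\alpha,\qquad t=a+\gamma,\qquad0\le\alpha\le\tfrac{\sqrt k}{60},\qquad0\le\gamma\le\tfrac1{60}.\tag{16}$$
In this range,
$$\frac{b^2-1}{r^2}-Q=\frac{k\gamma}2+(\alpha+\gamma)^2-\frac{\alpha^2}4\in[0,k/2].$$
In particular, the points satisfying (16) and $b\le1$ belong to $E$. By Stirling's formula,
$$a^{k-1}e^{-t}\ge c\,(k-1)!/\sqrt k\qquad\text{if }|a-k|\le\sqrt k/2,\ \ 0\le t-a\le1.\tag{17}$$
This gives $Z\ge cZ_0$.

Put $T=\sqrt k/4$, and let $S$ consist of the points satisfying (16) and $0<Q\le T^2/2$. On $S$ we have $1<b^2\le1+kr^2\le1+1/n$, and the volume of $S$ is at least $ck^{3/2}r^2$. For $P\in S$, the points $P_\pm=P\pm T(1,0,1)$ satisfy
$$Q(P_\pm)=Q(P)\mp T\big(\tfrac32\alpha+2\gamma\big)-\tfrac34T^2\le0,$$
because $\frac32\alpha+2\gamma\le T/4$. They also satisfy the other three conditions defining $E$.

Thus $P_\pm\in E$, while their midpoint $P$ is not in $E$. At least one of the three points therefore lies in $E\triangle F$. By (17), $W\ge c(k-1)!/\sqrt k$ at all three. So the integral of $W$ over each section of $E\triangle F$ is at least $c\,k!\,r^2$. Integrating over the directions, whose total measure is $k\omega_k\cdot m\omega_m$, we see that (15) is at least $c\,kmr^2Z_0$. This proves (14).

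*The case $k=0$.* Now $P=(b,t)$, $W=b^{n-1}e^{-t}$ and $Z\ge Z_0$. Take
$$S=\{0.5\le t\le0.51,\ 0<Q\le0.01\},\qquad P_\pm=P\pm(r^2/8,1/4).$$
On $S$ we have $1<b<1.04$. Hence
$$Q(P_\pm)=Q(P)\pm\tfrac14(b-2t)+\tfrac{r^2}{64}-\tfrac1{16}<0.$$
The heights of $P_\pm$ lie in $[0,1]$, so $P_\pm\in E$, whereas $P\notin E$. The area of $S$ is at least $cr^2$, and $W\ge c$ at the three points. The same argument proves (14).

Finally, the bounds $\omega_j\ge j^{-j/2}$ and $k!\ge(k/e)^k$ give
$$\frac{|M|}{\|p\|_\infty}\ge c^n(k/n)^{k/2}(nr)^{-m}\ge c_1^n(nr)^{-m},$$
where $c_1\in(0,1)$ is absolute and $0^0=1$. Choose
$$k=\Big\lfloor\frac n{2\log A}\Big\rfloor,\qquad nr=(c_1/A)^{n/m}.$$
Then $|M|/\|p\|_\infty\ge A^n$. Since $n/m\le1+1/\log A\le2$, we have $nr\ge c_1^2/(eA)$. By (14), $d(p)\ge cA^{-2}(k+1)/n$, and $(k+1)/n\ge\max\{1/n,1/(2\log A)\}$. □

**Corollary 14.** *Let $R_n>0$. Let $\Delta_n$ be the supremum of $d(p)$ over all probability densities $p\le1$ on $\mathbb R^n$ such that $p(x)e^{\langle x^*,x\rangle}$ is quasiconcave whenever $\|x^*\|\le R_n$. Then $\Delta_n\le Cn/R_n^2$ for $n\ge2$, and $\Delta_n\to0$ if and only if $R_n/\sqrt n\to\infty$.*

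*Proof.* The ball $M$ of radius $R_n$ satisfies
$$2R_n/\sqrt n\le|M|^{1/n}\le\sqrt{2\pi e}\,R_n/\sqrt n.$$
Theorem 11 gives the upper bound, and hence sufficiency.

Conversely, suppose that $\sqrt{2\pi e}\,R_n/\sqrt n\le A$ along a subsequence, with $A\ge3$. Linear changes of variables preserve $d(p)$ and $|M|/\|p\|_\infty$. We may therefore arrange in Theorem 13 that $\|p\|_\infty=1$ and that $M$ is a ball. Its radius is then at least $R_n$, so $\Delta_n\ge c/(A^2\log A)$ along the subsequence. □

**Remark 15.** If $M$ is a convex body with centroid $0$, not necessarily symmetric, then $|M\cap-M|\ge2^{-n}|M|$ by a theorem of Milman and Pajor [14]. Thus (2) remains true for such $M$, with $4C$ in place of $C$. □

**Remark 16.** Theorems 11 and 13 differ by the factor $\min\{n,\log A\}$, and we do not know whether it can be removed from the lower bound. They agree on the order $A^{-2}$ in every fixed dimension. Quadratic loss for midpoints of chords is familiar from Nordlander's bound on the modulus of convexity [16]; inequality (6) is a volumetric counterpart of it. □
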